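# An efficient approximation scheme for min-sum batch scheduling of squares and hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-sum bin packing is the unit-time case of a batch scheduling problem. In the general problem, each item has a size, a processing time, a weight, a release date and a family. Items of one family may be processed together if they fit in a bin, the batch lasts as long as its longest item, and the total weighted completion time is to be minimized. We give an efficient polynomial-time approximation scheme (EPTAS) when items and bins are axis-parallel hypercubes of any fixed dimension and there are arbitrarily many machines of a fixed number of types. The bins are not enlarged. As far as we know, no approximation scheme was available even for one-dimensional items of arbitrary sizes and processing times on one machine, a problem introduced by Uzsoy in 1994. We also prove that squares cannot be replaced by rectangles: min-sum bin packing of rectangles without rotation has no PTAS unless P = NP.

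## 1 Introduction

In the Min-Sum Bin Packing Problem (MSBPP), items are packed into a sequence of bins and each item pays the index of its bin. If bins are processed one after another, this cost is the time at which the item is finished. Epstein and Levin (2007) and Epstein et al. (2018) gave approximation schemes for one-dimensional items. Saraiva and Schouery (2023) introduced the version with square items and bins (SMSBPP) and gave a PTAS for it.

As the last paper points out, MSBPP is the unit-time case of a parallel-batch scheduling problem. A batch machine, such as an oven, processes at once any set of items that fits inside it, and the batch takes as long as its longest item. Uzsoy (1994) introduced this problem, written $1|p\text{-batch},s_j|\sum C_j$. Later work added weights, parallel machines, release dates, and incompatible families, whose items may not be mixed. The survey of Fowler and Mönch (2022) describes this literature and its applications in semiconductor manufacturing.

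These features undermine the approach used for SMSBPP, which relies on small items going first. A small item may now be slow, unimportant, or not yet released. Most of the weight may also belong to items that have to use the narrow gaps beside a few large ones.

We show that the problem has an EPTAS with all of these features present together. Let the items be axis-parallel $d$-dimensional cubes, and let the machines be of $\tau$ types, where capacity and speed may depend on the type and on the family. We find a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $F(\varepsilon,d,\tau)\cdot|I|^{O(1)}$, where $|I|$ is the length of the input. The numbers of machines and families are unrestricted. For $d=\tau=1$ this covers
$$P\,|\,p\text{-batch},\,s_j,\,r_j,\,\text{incompatible}\,|\,\textstyle\sum w_jC_j,$$
which includes Uzsoy's problem and the batch loading and scheduling problem of Dobson and Nambimadom (2001). With one machine and unit times, it covers weighted min-sum bin packing of hypercubes.

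Section 2 reviews earlier work and states the two packing results that we use. Section 3 defines the problem, proves the hardness result for rectangles, and reduces the number of processing times in each family. Section 4 gives a coarse algorithm that loses constant factors. Section 5 uses it to build the EPTAS, and Section 6 lists open questions.

## 2 Previous work

Epstein and Levin (2007) give a PTAS for weighted MSBPP, and Epstein et al. (2018) give heuristics and a PTAS for the unweighted problem. For SMSBPP, Saraiva and Schouery (2023) obtain a ratio of about $2.3178$ in time $O(n\log n)$, in addition to their PTAS. All of these results concern one machine, one family and unit processing times.

With arbitrary processing times, the min-sum approximation schemes that we know of assume equal sizes or unlimited capacity. For equal sizes, unit weights and one machine, Hochbaum and Landy (1997) give a 2-approximation and Cai et al. (2002) give a PTAS. Liu and Cheng (2005) add release dates, and they handle weights when the capacity is unlimited. For equal sizes with weights and limited capacity, Chen et al. (2004) give a $(4+\varepsilon)$-competitive online algorithm.

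For arbitrary sizes, most work is on heuristics and exact methods (Azizoglu and Webster 2000; Dobson and Nambimadom 2001; Yang et al. 2021). Cheng et al. (2012) report a ratio of 2 for an unweighted completion time objective.

If every item is its own family, there is no batching. For this case, Afrati et al. (1999) give approximation schemes with release dates for identical machines and for a fixed number of unrelated machines. Epstein and Levin (2025) give an EPTAS for uniformly related machines, which our result covers only for a fixed number of speeds.

The same case shows two limits of our result, assuming P $\ne$ NP. There is no FPTAS, because $P||\sum w_jC_j$ is strongly NP-hard. There is no PTAS for unrestricted $\tau$, because $R||\sum w_jC_j$ has none (Hoogeveen et al. 2001). The objective also matters. It is NP-hard to decide whether a set of squares fits in one bin (Leung et al. 1990), so the makespan cannot be approximated within a factor below 2.

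We use two results on packing cubes. The size of a cube is the length of its side. The first result concerns the $d$-dimensional Next Fit Decreasing Height algorithm (NFDH).

**Lemma 1 (Meir and Moser 1968).** *Consider a box with sides $\ell_1,\dots,\ell_d\ge2\sigma$. NFDH packs into it any set of cubes of size at most $\sigma$ and total volume at most $\sigma^d+\prod_i(\ell_i-\sigma)$.*

In the original statement, $\sigma$ is the largest size. The form above follows because $x^d+\prod_i(\ell_i-x)$ is non-increasing on $[0,\sigma]$.

**Lemma 2 (Jansen et al. 2022, Theorem 7).** *For $d\ge2$ and $0<\theta<2^{-d-2}$ there is a number $K_1=K_1(d,\theta)$ with the following property. Let $Q$ be a set of cubes with profits that fits in a cubic bin. Then a subset with at least a fraction $1-2^{d+2}\theta$ of the profit can be distributed among at most $K_1$ non-overlapping boxes in the bin. Each box has sides $n_1\hat s,\dots,n_d\hat s$, where the $n_i$ are positive integers and $\hat s$ is an upper bound on the sizes of its items. Each box is of one of two kinds:*

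- *an N-box has at most $\prod_i n_i$ items;*
- *a V-box has items of total volume at most $\hat s^{\,d}\left(\prod_i n_i\right)\left(1-\sum_i1/n_i\right)$.*

Their theorem leaves a bounded number of items outside the boxes. We count each of these as an N-box.

Several of our techniques are also borrowed. Restarting a schedule at randomly shifted, widely spaced times is due to Sitters (2014). Lemma 3 follows Frieze and Clarke (1984), and Lemma 4 is a shifting argument in the manner of Hochbaum and Maass (1985). Buchem et al. (2024) round the boxes of Lemma 2 geometrically to get an EPTAS for one knapsack, and we do the same in Lemma 7. Lemma 8 adapts the asymptotic scheme for cubes of Bansal et al. (2006), which uses the linear grouping of Fernandez de la Vega and Lueker (1981). Perturbing widths and heights in opposite directions, as in Theorem 1, is also an idea of Bansal et al. (2006).

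## 3 Definitions and preliminaries

An instance $I$ of the *$d$-dimensional Min-Sum Batch Scheduling Problem* ($d$-MSBSP) has $n$ items. Item $j$ is a $d$-dimensional cube of size $s_j>0$, with a processing time $p_j>0$, a weight $w_j>0$, a release date $r_j\ge0$, and a family. There are $m_k\ge1$ machines of type $k$, for $k=1,\dots,\tau$. For every family $f$ and type $k$, we are given a bin side $c_{fk}\ge0$ and a time factor $a_{fk}>0$. All numbers are rational. We may assume that $m_k\le n$ and that every item fits on some machine.

A *batch* for a machine of type $k$ is a non-empty set $B$ of items of one family $f$, packed in a cube of side $c_{fk}$. The items are axis-parallel and have disjoint interiors. The *duration* of the batch is $a_{fk}\max_{j\in B}p_j$. A machine processes one batch at a time, without interruption, and a batch cannot start before all of its items are released. The completion time $C_j$ is the time at which the batch of $j$ ends. We minimize $\sum_jw_jC_j$.

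A *partial schedule* may omit items, and we set $C_j=\infty$ for these. Deleting items, or postponing all batches by the same amount, preserves feasibility. We write $w(Q)$ and $\mathrm{vol}(Q)$ for the weight and volume of a set $Q$.

Throughout, $1/\varepsilon$ is an integer, and a *constant* is a number that depends only on $\varepsilon$, $d$ and $\tau$. An algorithm is *efficient* if its running time is a constant times $|I|^{O(1)}$, with an absolute exponent. A quantity is *polylogarithmic* if it is at most a constant power of $2+\log n$. Such a quantity is at most a constant times $n$, so an efficient algorithm can try polylogarithmically many possibilities.

We first show that some restriction on the shape of the items is necessary, even with one machine, one family, unit times and unit weights.

**Theorem 1.** *Unless P = NP, there is no PTAS for min-sum bin packing of rectangles, without rotation, into unit square bins.*

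*Proof.* Finding the maximum number $t^*$ of edge-disjoint triangles in a graph of maximum degree 5 is APX-hard (Caprara and Rizzi 2002). Take such a graph on the vertices $1,\dots,v$, and delete the edges that lie in no triangle. For both orientations $(u,u')$ of each edge, create an item with *value*
$$x=\frac{4^u-4^{u'}}{100\cdot4^v},$$
width $1/3+x$ and height $1/2-x$. Every edge has an endpoint in a triangle of an optimal collection, so the number of items is $n\le30t^*$.

The interior of any packed item contains one of the six points $(i/4,i'/3)$ with $i\in\{1,2,3\}$ and $i'\in\{1,2\}$. Thus a bin holds at most six items. Call it *full* if it holds six, in which case each item contains exactly one of the points. The three values in a row of points then have sum at most 0, and the two values in a column have sum at least 0. Hence all these sums are 0.

A sum $\sum_ue_u4^u$ with integers $|e_u|\le3$ vanishes only if every $e_u$ is 0. So each row is a directed triangle, and each column is a pair of opposite arcs. A full bin therefore consists of the six items of a triangle.

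Conversely, the six items of a triangle fit in a bin. Let $x_1\ge x_2\ge x_3$ be the values of one of its cyclic orientations. From left to right, place $x_1,x_2,x_3$ along the top of the bin and $-x_1,-x_2,-x_3$ along the bottom. Since $x_1\ge0$ and $x_1+x_2\ge0$, the $i$-th top item lies above the $i'$-th bottom item only if $i'\ge i$. Their heights then add up to $1-x_i+x_{i'}\le1$.

The ten items of any five edges fit in two bins, five in each. Let their values be $\pm a,\pm b,\pm a',\pm b',\pm c$, where $a,b,a',b'\ge c>0$. In the first bin, put $-a$ and $-b$ in the bottom corners with $c$ between them. Put $a$ and $b$ in the top corners, above $-a$ and $-b$ respectively. Fill the second bin in the same way with $\pm a'$, $\pm b'$ and $-c$.

The cost of a packing is the sum, over $i\ge0$, of the number of items outside the first $i$ bins. A packing with $t$ full bins therefore costs at least
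$$\psi(t)=\sum_{i\ge0}\max\{0,\;n-5i-\min\{i,t\}\}.$$
We can use $t^*$ full bins, then bins of five items, and then at most eight bins of one item. Hence $\mathrm{OPT}\le\psi(t^*)+36$. Also, $\mathrm{OPT}\le n^2$.

If a $(1+\varepsilon)$-approximate packing has $t$ full bins, it gives $t$ edge-disjoint triangles, and
$$\frac{(t^*-t)^2}{2}\le\sum_{i=t}^{t^*}(i-t)\le\psi(t)-\psi(t^*)\le36+900\varepsilon(t^*)^2.$$
Thus $t\ge(1-43\sqrt\varepsilon)t^*-9$. Small graphs can be solved by enumeration, so a PTAS for rectangles would give one for triangle packing. ∎

We now return to cubes. We will apply the next lemma twice, once to items and once to entire families.

**Lemma 3.** *Consider $R$ resources with given capacities, and objects $u$ with weights $w_u$ of total $W$. Each object has at most $\Lambda$ options. An option has a profit in $[0,w_u]$ and uses a non-negative amount of each resource, and each object has a null option with no profit and no usage. For $\theta>0$, we can choose one option per object, within the capacities, with profit at most $\theta W$ below the maximum. The running time is $\Lambda^{R/\theta}$ times a polynomial in the input length.*

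*Proof.* Fewer than $R/\theta$ objects have weight greater than $\theta W/R$. Try every feasible choice of options for them. For the other objects, find an optimal basic solution of the linear relaxation. It has one equation per object and $R$ further constraints, so at most $R$ objects are split between options. Giving these objects the null option loses at most $\theta W$. ∎

Families make the problem more general, but they also let us simplify it. Forbidding items of very different processing times to share a batch costs very little.

**Lemma 4.** *Let $L=1/\varepsilon^2$. We can efficiently construct instances $I_0,\dots,I_{L-1}$ in which every family has at most $L$ distinct processing times. A schedule for any $I_h$ gives a schedule for $I$ of no greater cost, and $\mathrm{OPT}(I_h)\le(1+\varepsilon)^2\mathrm{OPT}(I)$ for some $h$.*

*Proof.* Round each $p_j$ up to $(1+\varepsilon)^{e_j}$, with $e_j$ an integer. Stretching time shows that the optimum grows by a factor of at most $1+\varepsilon$. To obtain $I_h$, split every family according to the value of $\lfloor(e_j-h)/L\rfloor$, keeping its bin sides and time factors. Only the bound on the optimum remains to be proved.

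Take an optimal schedule of the rounded instance, and choose $h$ uniformly at random. Split each batch according to the new families and process the parts consecutively, postponing the later batches of the machine.

Consider a batch of duration $D$ and largest exponent $e$, and let $u=(e-h)\bmod L$. One part has duration $D$. The largest exponents of the others are at most $e-u-1$, $e-u-1-L$, and so on. The expected additional duration is therefore at most
$$\frac DL\sum_{u=0}^{L-1}\sum_{i\ge0}(1+\varepsilon)^{-u-1-iL}=\frac{D}{L\varepsilon}=\varepsilon D.$$
Item $j$ is delayed only by its own batch and the earlier batches of its machine. Their durations add up to at most $C_j$, so its expected delay is at most $\varepsilon C_j$. ∎

Until the final theorem, we assume that every family has at most $L$ processing times.

## 4 A coarse algorithm

Fix an optimal schedule, with completion times $C_j^*$. Let $U(t)$ be the weight of the items with $C_j^*>t$, so that
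$$\mathrm{OPT}=\int_0^\infty U(t)\,dt.$$
For a given $T>0$, we will find a partial schedule that ends by a constant multiple of $T$ and omits weight at most $2U(T)$.

### 4.1 Bounds

A *group* $g$ consists of all items with the same family $f$ and the same processing time $p$. Let $D_{gk}=a_{fk}p$. For $j\in g$, call the pair $(j,k)$ *allowed* if $s_j\le c_{fk}$, $r_j\le T$ and $D_{gk}\le T$. In that case, let $v_{jk}=(s_j/c_{fk})^d$ be the *relative volume* of $j$.

The following linear program has non-negative variables $y_{gk}$, and non-negative variables $x_{jk}$ for the allowed pairs.
$$\begin{aligned}
\text{minimize}\quad&\sum_jw_j\Big(1-\sum_kx_{jk}\Big)\\
\text{subject to}\quad&\sum_kx_{jk}\le1&&\text{for all }j,\\
&x_{jk}\le y_{gk}&&\text{for all }g,\ k\text{ and }j\in g,\\
&\sum_{j\in g}v_{jk}x_{jk}\le y_{gk}&&\text{for all }g\text{ and }k,\\
&\sum_gD_{gk}y_{gk}\le Lm_kT&&\text{for all }k.
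\end{aligned}$$

**Lemma 5.** *The value of this program is at most $U(T)$.*

*Proof.* Consider the batches of the optimal schedule that run on type $k$ and end by time $T$. Let $x_{jk}$ indicate whether $j$ is in one of them, and let $y_{gk}$ count those that contain an item of $g$. A batch is counted for at most $L$ groups, and its duration is at least $D_{gk}$ for each of them. This gives the last constraint, and the others are immediate. ∎

### 4.2 Analysis of the algorithm

Let $\beta=2\tau(2^d+1)L+2$.

**Lemma 6.** *Given $T>0$, we can efficiently find a partial schedule that ends by time $\beta T$ and omits weight at most $2U(T)$.*

*Proof.* Solve the program and omit the items with $\sum_kx_{jk}<1/2$. By Lemma 5, their weight is at most $2U(T)$. Assign every other item to a type $k$ with $x_{jk}\ge1/(2\tau)$.

Suppose that some items of group $g$ are assigned to type $k$, and let $v$ be their total relative volume. Both $1$ and $v$ are at most $2\tau y_{gk}$. Give each item of relative volume greater than $2^{-d}$ its own batch. Collect the others into sets, closing a set as soon as its relative volume exceeds $2^{-d}$. Each set has relative volume at most $2^{1-d}$, so it fits in a bin by Lemma 1 with $\sigma=c_{fk}/2$.

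This creates at most $2^dv+1\le2\tau(2^d+1)y_{gk}$ batches of duration $D_{gk}\le T$. The total duration on type $k$ is therefore at most $(\beta-2)m_kT$. Starting at time $T$, place each batch on a least loaded machine of its type. All batches end by $T+(\beta-2)T+T$. ∎

## 5 EPTAS

The scheme works in phases of rapidly increasing length. Each phase ends with the coarse algorithm, so the weight that enters the next phase is comparable to the weight left unfinished by the optimum. Within a phase, it is then enough to have an error that is small *relative to the total weight that enters it*. This allows us to discard inconvenient items, and it is what makes the geometry manageable without larger bins.

We use the constants
$$z=\frac{2(\beta+6)}{\varepsilon},\qquad\lambda=2^{d+4},\qquad\theta=\frac1{2\lambda(\beta+2)2^z}.$$
Let $\mathcal N$ consist of 0 and all numbers $\lceil(1+\theta)^i\rceil\le n$ with $i\ge0$ an integer. Its size is polylogarithmic. Rounding an integer $N\in[0,n]$ down to $\mathcal N$ leaves at least $(1-\theta)N$.

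Sections 5.1 and 5.2 deal only with packing. We are given at most $n$ items, of total weight $W$. *Profits* are numbers $\pi_j\in[0,w_j]$, and $\pi(Q)$ is the profit of a set $Q$.

Let $1/\xi$ be an integer constant, to be chosen in Lemma 9. For $i=1,\dots,1/\xi$, take the least size $\sigma$ such that the items of size at most $\sigma$ weigh at least $i\xi W$. Let $X$ be the set of these sizes, and let $x^-$ be the largest element of $X\cup\{0\}$ that is at most $x$. For every $x\ge0$,
$$w(\{j:x^-<s_j\le x\})\le\xi W.\tag{1}$$

A *container* has a threshold $\sigma$ and a capacity, and it accepts only items of size at most $\sigma$. In a *counting container*, the capacity is an integer that bounds the number of items. In a *volume container*, it bounds their total volume. A *template* for $N$ bins is a list of containers, with an efficient procedure that packs the contents of the containers into the $N$ bins whenever all thresholds and capacities are respected.

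**Observation 1.** *Let $0<\rho\le1$, and let $Q$ consist of items of size at most $\sigma$. A container with threshold $\sigma$ accepts a subset of $Q$ of profit at least $\rho\pi(Q)$ if it is a counting container of capacity at least $\rho|Q|$, or a volume container of capacity at least $\rho\,\mathrm{vol}(Q)+\sigma^d$.*

*Proof.* In the first case, take the most profitable items. In the second, take items in non-increasing order of profit per volume, until their volume first reaches $\rho\,\mathrm{vol}(Q)$. ∎

### 5.1 One bin

Let $K_1$ be as in Lemma 2, with $K_1=1$ if $d=1$.

**Lemma 7.** *For one bin of side $c$, we can efficiently list polylogarithmically many templates, each with at most $K_1$ containers, with the following property. For any profits and any set $Q$ that fits in the bin, some template accepts a subset of $Q$ of profit at least $(1-\lambda\theta)\pi(Q)-K_1\xi W$.*

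*Proof.* If $d=1$, the bin itself is a volume container. For $d\ge2$, we use two kinds of boxes for each $\sigma\in X$.

- A box with sides $n_i\sigma$, where $0<n_i\in\mathcal N$, is a counting container with threshold $\sigma$ and capacity $\prod_in_i$. It is packed as a grid.
- A box with sides $\ell'_i=\sigma(1+(1+\theta)^{e_i})$, for integers $e_i\ge0$ with $(1+\theta)^{e_i}\le n$, is a volume container with threshold $\sigma$ and capacity $\sigma^d+\prod_i(\ell'_i-\sigma)$. It is packed by Lemma 1.

List all collections of at most $K_1$ such boxes that fit in the bin. To test a collection, try every way of giving each pair of boxes a separating axis and an order along it, and solve the resulting linear inequalities.

Given $Q$, discard its items of zero profit and apply Lemma 2. In a box with size bound $\hat s$, let $\sigma=\hat s^{\,-}$ and discard the items larger than $\sigma$. By (1), the total loss from this rounding is at most $K_1\xi W$. Remove the empty boxes. We shrink each remaining box to one of the two kinds above, keeping a fraction $1-d\theta$ of its profit.

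For an N-box, round each $\min\{n_i,n\}$ down to $\mathcal N$ and use cells of side $\sigma$. Before rounding, the product of these numbers is at least the number of items. So Observation 1 applies with $\rho=1-d\theta$.

Now take a V-box, with sides $\ell_i=n_i\hat s$. Since it is not empty, $\sum_i1/n_i<1$, and so $\ell_i\ge2\sigma$. If some $\ell_i\ge n\sigma$, the box contains a row of $n$ cells of side $\sigma$, and we treat that row as an N-box. Otherwise, choose the largest $e_i$ with $\ell_i'\le\ell_i$. The volume $V$ of the items satisfies
$$V\le\prod_i(\ell_i-\hat s)\le\prod_i(\ell_i-\sigma)\le(1+\theta)^d\prod_i(\ell'_i-\sigma),$$
where the first inequality uses $1-\sum_i1/n_i\le\prod_i(1-1/n_i)$. The new capacity is thus at least $(1-d\theta)V+\sigma^d$, and Observation 1 applies again. The lemma follows since $2^{d+2}+d\le\lambda$. ∎

### 5.2 Many bins

We next show that a constant number of containers suffices for any number of bins.

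**Lemma 8.** *There is an integer constant $K$, independent of $\xi$, such that Lemma 7 holds for any number $N\le n$ of bins of side $c$, with $K$ in place of $K_1$.*

*Proof.* The case $c=0$ is trivial, so scale to $c=1$. Let $\mu_1=1/2$. For $i=1,\dots,1/\theta$, define
$$b_i=\mu_i^{-d},\qquad\Gamma_i=b_i/\theta,\qquad\mu_{i+1}=\frac{\theta}{2d(2b_i+1)^d}.$$
Let $N_0=\max_i(b_i+1)^{\Gamma_i}/\theta$ and $K=N_0K_1$. If $N<N_0$, we choose a template from Lemma 7 for each bin, in all possible ways. Assume from now on that $N\ge N_0$.

*The templates.* Choose $i$, and write $\mu=\mu_i$, $\nu=\mu_{i+1}$, $b=b_i$ and $\Gamma=\Gamma_i$. Choose $\sigma_1,\dots,\sigma_\Gamma\in X\cup\{0\}$. A *pattern* $P$ specifies a number $P_t$ of cubic cells of side $\sigma_t$ for each $t$, such that there are at most $b$ cells and they fit together in a bin. There are at most $(b+1)^\Gamma\le\theta N$ patterns, and we find them with the test used in Lemma 7. Let $\varphi_P$ be the volume of the bin outside the cells.

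Finally, choose numbers $N_P\in\mathcal N$ with $\sum_PN_P\le N$. The template has the following $\Gamma+1\le K$ containers:

- for each $t$, a counting container with threshold $\sigma_t$ and capacity $\sum_PN_PP_t$;
- a volume container with threshold $\nu$ and capacity $\sum_PN_P\max\{\varphi_P-\theta,0\}$.

The number of choices is polylogarithmic.

*Packing a template.* Open $N_P$ bins with each pattern $P$, and put the items of the counting containers in the cells. The hyperplanes through the facets of the cells divide the rest of a bin into at most $(2b+1)^d$ boxes. We ignore a box with a side shorter than $2\nu$, which has volume less than $2\nu$. For any other box, with sides $\ell_1,\dots,\ell_d$, take items of the volume container until they run out or their volume first reaches
$$\prod_{h=1}^d(\ell_h-\nu)\ge\prod_{h=1}^d\ell_h-d\nu.$$
They fit by Lemma 1. Unless the items run out, the bin receives volume at least $\varphi_P-2d\nu(2b+1)^d=\varphi_P-\theta$. Hence all items are packed.

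*A good template.* Let $Q$ be packed in $N$ bins. For some $i$, the items with size in $(\mu_{i+1},\mu_i]$ have profit at most $\theta\pi(Q)$. Choose this $i$ and discard them. Call the remaining items *large* if their size exceeds $\mu$, and let $S$ be the set of the others. A bin has at most $b$ large items.

Sort the large items by non-increasing size and divide them into consecutive blocks of $u=\lceil\theta N\rceil\le2\theta N$ items, the last block possibly smaller. There are at most $\Gamma$ blocks. Give each item of block $t$ a cell whose side $x_t$ is the largest size in the block. The cells of block $t+1$ fit in the places of the items of block $t$, and the cells of the first block go in $u$ new bins. The items of $S$ stay where they are.

Shrink the cells of block $t$ to side $\sigma_t=x_t^-$, and discard the items that no longer fit in them. By (1), this loses at most $\Gamma\xi W$. For unused indices $t$, set $\sigma_t=0$.

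Add $\lceil4\theta N\rceil\le5\theta N$ empty bins, and let $N'_P$ be the number of bins that now have pattern $P$. Then $\sum_PN'_P\le(1+7\theta)N$, and
$$\sum_PN'_P\max\{\varphi_P-\theta,0\}\ge\mathrm{vol}(S)-\theta(N+u)+4\theta N(1-\theta)\ge\mathrm{vol}(S)+1.$$
The numbers $\lceil(1-8\theta)N'_P\rceil$ add up to at most $(1-8\theta)(1+7\theta)N+\theta N\le N$. Round them down to $\mathcal N$ to obtain numbers $N_P\ge(1-9\theta)N'_P$. These define one of our templates.

Since $1-9\theta\ge\nu^d$, Observation 1 applies to every container with $\rho=1-9\theta$. The accepted profit is at least $(1-10\theta)\pi(Q)-\Gamma\xi W$, which is enough. ∎

In a schedule, the profit of an item depends on when its bin is processed. We therefore need bins of several classes.

**Lemma 9.** *Suppose there is a constant number $M$ of classes of bins. Class $\kappa$ has $N_\kappa\le n$ bins of side $c_\kappa$, and item $j$ earns $\pi_{j\kappa}\in[0,w_j]$ if it is packed in one of them. We can efficiently pack a subset of the items with profit at most $(\lambda+2)\theta W$ below the maximum.*

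*Proof.* Set $\xi=\theta/(KM)$. Try every way of choosing one template from Lemma 8 for each class. Applying that lemma to each class of an optimal packing shows that some choice loses at most $\lambda\theta W+MK\xi W=(\lambda+1)\theta W$.

For each choice, assign the items to containers by Lemma 3. The objects are the items, and the resources are the at most $KM$ capacities. The non-null options of an item are the containers whose threshold it respects. This loses at most another $\theta W$. ∎

### 5.3 A bounded horizon

We now schedule the items of one phase. The families compete only for machine time, and we describe that time by a constant number of resources.

**Lemma 10.** *Given a set $J$ of items and $T>0$, let $H=(\beta+2)T$. We can efficiently find a partial schedule of $J$ that ends by time $2T$ and satisfies*
$$\sum_{j\in J}w_j\min\{C_j,H\}\le\sum_{j\in J}w_j\min\{C_j^*,T\}+H\,U(T)+2\lambda\theta H\,w(J).$$

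*Proof.* Scale time so that $T=1$. Define the *value* of a partial schedule that ends by time 2 as the sum of $w_j(1-C_j/H)$ over its items. If the value is $V$, the left-hand side above equals $H(w(J)-V)$. Let
$$V^*=\sum_{j\in J:\,C_j^*\le1}w_j(1-C_j^*/H).$$
The quantity $H(w(J)-V^*)$ is at most the sum of the first two terms on the right-hand side. It therefore suffices to reach value $V^*-2\lambda\theta w(J)$.

*Plans.* We try each $\gamma=\theta^{2i}$, for $i=1,\dots,1/\theta$, and keep the best result. For $t=1,\dots,1/\gamma$, *slot* $t$ is the interval $[(t-1)\gamma,t\gamma)$. For each type $k$ and slot $t$, there is a resource $(k,t)$ of capacity $m_k$.

A *class* of family $f$ is a triple $(k,p,A)$, where $k$ is a type, $p$ is a processing time of the family, and $A$ is a non-empty set of consecutive slots. Its bins have side $c_{fk}$. With $D=a_{fk}p$, we admit two kinds of classes.

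- A *short* class has $D\le\theta\gamma$ and $A=\{t\}$. Each of its bins uses $D/((1+\theta)\gamma)$ units of resource $(k,t)$.
- A *long* class has $\theta\gamma<D\le(1+4\theta)\gamma|A|$. Each of its bins uses one unit of $(k,t)$ for every $t\in A$.

A family has at most $\tau L/\gamma^2$ classes, which is a constant. An item $j\in J$ of the family is *eligible* for $(k,p,A)$ if $p_j\le p$ and $r_j\le\gamma\min A$. Its profit there is $w_j(1-\gamma\max A/H)$. A *plan* packs some items of $J$ into bins of classes for which they are eligible, within the capacities of the resources.

*A good plan exists.* Restrict the optimal schedule to the items of $J$ completed by time 1. The intervals $(\theta\gamma,\gamma/\theta]$ are disjoint for the different choices of $\gamma$. For some choice, the batches with duration in this interval weigh at most $\theta w(J)$. Delete them.

Make each remaining batch a bin of a class $(k,p,A)$, where $k$ is the type of its machine and $p$ is its largest processing time. If its duration $D$ is at most $\theta\gamma$, let $A$ consist of the slot in which it starts. If $D>\gamma/\theta$, let $A$ consist of the slots that it covers entirely. In the second case $\gamma|A|\ge D-2\gamma\ge(1-2\theta)D$, so $D\le(1+4\theta)\gamma|A|$. In both cases its items are eligible and satisfy $\gamma\max A\le C_j^*+\gamma$.

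Fix a machine and a slot. If a long batch covers the slot, no other batch of the machine uses that resource. Otherwise, only the short batches that start in the slot use it, and their total duration is at most $(1+\theta)\gamma$. Each machine thus uses at most one unit. We obtain a plan of profit at least $V^*-2\theta w(J)$.

*Finding a plan.* A *profile* of a family gives each of its classes a number of bins from $\mathcal N$. A family has polylogarithmically many profiles. For each family and profile, apply Lemma 9 to the items of the family in $J$. Give profit 0 to ineligible placements, and delete them afterwards. The resulting packing is an option for the family, with resource usage determined by the profile.

Now apply Lemma 3, with the families as objects and with the $\tau/\gamma$ resources. The weight of a family is that of its items in $J$, and the zero profile is the null option. This step is efficient.

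To bound the profit, take the good plan and round the number of bins of each class down to $\mathcal N$, keeping the most profitable bins. This loses at most $\theta w(J)$, and the resulting profiles respect the capacities. Summed over the families, Lemma 9 loses at most $(\lambda+2)\theta w(J)$ on these profiles. Lemma 3 loses at most $\theta w(J)$. Our plan therefore has profit at least $V^*-(\lambda+6)\theta w(J)$.

*From a plan to a schedule.* Let $\gamma'=(1+4\theta)\gamma$, and replace slot $t$ by $[\gamma+(t-1)\gamma',\gamma+t\gamma')$. It now begins no earlier than $t\gamma$. So every item is released by the start of the first slot of its class.

The long bins of type $k$ correspond to intervals of slots, and at most $m_k$ of them contain any one slot. Taking them in order of their first slot, we assign them to machines without conflict. Each has time $\gamma'|A|\ge D$ available.

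Suppose that this leaves $m$ machines of type $k$ free in slot $t$. The short bins of that type and slot have total duration at most $m(1+\theta)\gamma$, and each lasts at most $\theta\gamma$. Placing each on a least loaded free machine gives loads of at most $(1+2\theta)\gamma\le\gamma'$.

An item in class $(k,p,A)$ is completed by time $\gamma+\gamma'\max A\le\gamma\max A+5\theta\le2$. The value of the schedule is thus at least $V^*-(\lambda+11)\theta w(J)$, and $\lambda+11\le2\lambda$. ∎

### 5.4 The EPTAS algorithm

The complete algorithm is as follows.

> **Algorithm 1: EPTAS for $d$-MSBSP**
>
> **Input:** an instance $I$ and an accuracy $\varepsilon$.
>
> **Step 1.** For each instance $I_h$ of Lemma 4 and each $q\in\{0,\dots,z-1\}$, carry out Steps 2 to 4.
>
> **Step 2.** Let $D_{\min}$ be the minimum of $a_{fk}p_j$ over all types $k$, families $f$ and items $j$ of $f$. Set $T_i=2^{q+(i-1)z}D_{\min}$ for $i\ge0$. Let $J_1$ be the set of all items.
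>
> **Step 3.** For $i=1,2,\dots$, while $J_i\ne\emptyset$, append a phase of length $H_i=(\beta+2)T_i$. In its first $2T_i$ time units, run the partial schedule of Lemma 10 for $J_i$ and $T_i$. In the remaining $\beta T_i$ units, run the partial schedule of Lemma 6 for $T_i$, computed on all items. Let $J_{i+1}$ be the set that the latter omits.
>
> **Step 4.** Keep only the first occurrence of each item.
>
> **Step 5.** Return the cheapest schedule found.

**Theorem 2.** *For every $\varepsilon>0$, a $(1+\varepsilon)$-approximate schedule for an instance $I$ of $d$-MSBSP with $\tau$ machine types can be found deterministically in time $F(\varepsilon,d,\tau)\cdot|I|^{O(1)}$, for some function $F$. In particular, the problem has an EPTAS for fixed $d$ and $\tau$.*

*Proof.* Fix $h$, and let $U$ and $\mathrm{OPT}$ refer to $I_h$. Since $T_0<D_{\min}$, the quantity $U(T_0)$ is the total weight. Together with Lemma 6, this gives
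$$w(J_i)\le2U(T_{i-1})\qquad\text{for all }i\ge1.\tag{2}$$
An optimal schedule ends by the last release date plus $n$ times the largest duration. By (2), $J_i$ is empty once $T_{i-1}$ passes that time. The $T_i$ grow geometrically, so the algorithm is efficient and schedules every item. The partial schedules are only moved to later times, so the result is feasible.

The cost of a schedule is the integral of its unfinished weight over time. All items outside $J_i$ are completed before phase $i$ starts. The part of the integral that falls in phase $i$ is therefore at most $\sum_{j\in J_i}w_j\min\{C_j,H_i\}$, where the $C_j$ are the completion times given by Lemma 10 for this phase.

By the choice of $\theta$, we have $2\lambda\theta H_i=T_{i-1}$. Also,
$$\sum_{j\in J_i}w_j\min\{C_j^*,T_i\}\le T_{i-1}w(J_i)+\int_{T_{i-1}}^{T_i}U(t)\,dt.$$
By Lemma 10 and (2), phase $i$ contributes at most
$$\int_{T_{i-1}}^{T_i}U(t)\,dt+4T_{i-1}U(T_{i-1})+(\beta+2)T_iU(T_i).$$
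Summing over the phases, the cost is at most
$$\mathrm{OPT}+(\beta+6)\sum_{i\ge0}T_iU(T_i).$$

Since $U$ is non-increasing, $T_iU(T_i)\le2\int_{T_i/2}^{T_i}U(t)\,dt$. The intervals $(T_i/2,T_i]$ are disjoint over all pairs $(i,q)$. For one of the $z$ values of $q$, the last sum is therefore at most $2\,\mathrm{OPT}/z$, and the cost is at most $(1+\varepsilon)\mathrm{OPT}$.

By Lemma 4, the returned schedule costs at most $(1+\varepsilon)^3\mathrm{OPT}(I)\le(1+7\varepsilon)\mathrm{OPT}(I)$. Running the algorithm with accuracy $1/\lceil7/\varepsilon\rceil$ proves the theorem. ∎

## 6 Conclusion

For axis-parallel cubes of fixed dimension and a fixed number of machine types, min-sum batch scheduling has an EPTAS with arbitrary sizes, processing times, weights, release dates and families. For rectangles without rotation, even min-sum bin packing has no PTAS unless P = NP.

The function $F$ in Theorem 2 grows very quickly, so the algorithm is not practical, and a better dependence on $\varepsilon$ would be of interest already for $d=1$. We also leave open the best ratio for rectangles, and the case of machines with arbitrarily many different speeds or capacities.
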